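\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,mathpazo}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{Proposition}{Proposition}
\newenvironment{proof}{\smallskip\noindent\textbf{Proof.}~}{\hfill$\Box$\medskip}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\htN}{\widehat{\bm{\theta}}_N}
\newcommand{\hto}{\widehat{\bm{\theta}}_0}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A Short Proof of the Wasserstein Limit for Mixture Quantiles Estimated by Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Li and Uryasev fit a linear combination of quantile functions by weighted $L_q$ regression on the order statistics. Their main theorem says that the objective converges to a weighted $q$-Wasserstein distance, and the estimator to the minimizer of that distance. We derive it from one application of the strong law of large numbers, bounded convergence and Fatou's lemma. The original statement leaves out a hypothesis on the tails, and an example shows that one is needed. Ours holds for the weights used by those authors as soon as the distance is finite. For the distribution families they use, it is necessary as well as sufficient. The same construction gives their asymptotic normality theorem.
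\end{abstract}

\section{Introduction}

A regression on order statistics is easy to compute, but its residuals are dependent and the extreme ones can be very large. This paper gives a short proof of the limit theory for one such regression, the mixture quantiles estimator of \citet{PLU}.

The main theorem of that work, its Propositions 1 and 2, identifies the estimator asymptotically with a minimum Wasserstein distance estimator. The argument given there treats the objective as a Monte Carlo average and then cites Theorem 2.7 of \citet{NM}. The summands, however, are neither independent nor identically distributed. Section \ref{sec_case} shows that both conclusions can fail, even for a correctly specified model with a smooth weight and a finite Wasserstein distance.

The established way to prove such a theorem has two stages. The first is a law of large numbers for functions of order statistics \citep{Wellner,Zwet,Mason,Norvaisa}. For nonlinear functions without weights, \citet[Theorem 1.1]{Babu} combine the Glivenko--Cantelli theorem, a modulus of continuity in the center and a further strong law in the tails. The second stage passes from objectives to minimizers, either by uniform convergence of random convex functions \citep{HP,NM} or by epi-convergence. The latter is the method of \citet{Bernton}, who extend \citet{Bassetti} and take convergence of the empirical distribution in Wasserstein distance as an assumption. \citet{AO} analyze an L-moment estimator of quantile mixtures by strong approximation.

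We replace both stages by an argument about one numerical sequence. The $n$-th of $N$ uniform order statistics can be realized as
\[
\frac{n}{N+1}\cdot\frac{a_n}{a_{N+1}},\qquad\text{where } a_n>0 \text{ and } a_n\to1 .
\]
Because $a_n$ converges, the residuals converge pointwise. Because it stays away from $0$ and $\infty$, they are dominated. This gives the limit of the objective, and Fatou's lemma then gives the limit of the estimator. No uniform convergence theorem and no theorem on L-statistics or Wasserstein spaces is used. A single argument covers every $q\ge1$, discontinuous bases, unbounded weights, and heavy tails offset by small weights. It yields convergence in probability, as asserted by \citet{PLU}, whereas several of the works above prove almost sure convergence.

Several ingredients are borrowed. The representation is classical \citep[Section 13]{Ferguson}. Dominating functions of order statistics by linear bounds goes back at least to \citet{Shorack}, and \citet[Lemma 3.4]{Babu} obtain such a bound from the sequence $a_n$ exactly as we do, in the course of proving a central limit theorem. The reduction to a sphere by convexity is that of \citet[Lemma 2]{HP}, and pairing a lower limit with convergence at the minimizer is the pattern of epi-convergence. The simplification here consists in running the whole proof on the sequence $a_n$, with the weights absorbed into a change of variable. The proof of asymptotic normality is the textbook one and is included for completeness.

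Sections \ref{sec_model} and \ref{sec_est} recall the model and the estimator. Section \ref{sec_wass} states the main theorem, and Section \ref{sec_normal} states asymptotic normality. Sections \ref{sec_disc} and \ref{sec_case} examine the hypotheses, and Section \ref{sec_concl} concludes. Appendices \ref{app_common}--\ref{app_obj} contain the entire proof of the main theorem.

\section{Mixture Quantiles Model}\label{sec_model}

Let $Q=$ quantile function of the observations, which are i.i.d.; $Q_0=1$; $Q_1,\dots,Q_I=$ nondecreasing real functions on $(0,1)$; $\bt=(\theta_0,\dots,\theta_I)'=$ coefficient vector; $\bm\Theta\subseteq\mathbb R^{I+1}=$ feasible set.

\paragraph{Model formulation}
The candidates for $Q$ are the functions
\[
G(p,\bt)=\sum_{i=0}^I\theta_iQ_i(p),\qquad \bt\in\bm\Theta .
\]
Correct specification means that $Q=G(\cdot,\bt^*)$ for an interior point $\bt^*$ of $\bm\Theta$. In applications $\bm\Theta$ includes the constraints $\theta_1,\dots,\theta_I\ge0$, but the proofs do not need them.

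\section{Parameter Estimation by Constrained Linear Regression}\label{sec_est}

Let $N=$ sample size; $y_1\le\dots\le y_N=$ ordered sample; $p_n=n/(N+1)$; $w_1,\dots,w_N=$ nonnegative deterministic weights, which may depend on $N$; $w=$ nonnegative function with $0<\int_0^1w<\infty$; $q\in[1,\infty)=$ norm index.

\paragraph{Optimization problem statement}
The estimator $\htN$ is any minimizer over $\bm\Theta$ of the convex function
\[
f_N(\bt)=\Big(\frac1N\sum_{n=1}^Nw_n\,|y_n-G(p_n,\bt)|^q\Big)^{1/q}.
\]

\paragraph{Weights}
\citet{PLU} do not specify how the numbers $w_n$ are related to the function $w$. We ask only that
\begin{equation}\tag{W}\label{W}
\frac1N\sum_{p_n\le t}w_n\longrightarrow\int_0^tw(p)\dd p\qquad\text{for every } t\in(0,1].
\end{equation}

\paragraph{Tails}
Put $K(p)=|Q(p)|^q+\sum_{i=0}^I|Q_i(p)|^q$, so that $K\ge1$. The tail condition is that, for every $\varepsilon\in(0,1]$,
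\begin{equation}\tag{T}\label{T}
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \frac1N\sum_{p_n\le\delta}\big[w_nK(\varepsilon p_n)+w_{N+1-n}K(1-\varepsilon p_n)\big]=0 .
\end{equation}
Both conditions are deterministic. For equal weights they hold when the data and the basis distributions have finite $q$-th moments; see Section \ref{sec_disc}.

\section{Minimum Wasserstein Distance Estimator}\label{sec_wass}

Let $\hto=$ minimizer over $\bm\Theta$ of the weighted $q$-Wasserstein distance
\[
f(\bt)=\Big(\int_0^1|Q(p)-G(p,\bt)|^q\,w(p)\dd p\Big)^{1/q}\in[0,\infty].
\]
The main theorem consists of the next two propositions. Propositions \ref{prop_cons}--\ref{prop_normal} are numbered as in \citet{PLU}.

\begin{Proposition}\label{prop_cons}
Assume \eqref{W} and \eqref{T}. Suppose that (i) $f$ has exactly one minimizer $\hto$ on $\bm\Theta$; (ii) $\bm\Theta$ is convex, and either contains $\hto$ in its interior or is closed. Then $\htN$ exists with probability tending to one, and $\htN\pto\hto$. Under correct specification the limit is $\bt^*$.
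\end{Proposition}

\begin{Proposition}\label{prop_obj}
Under \eqref{W} and \eqref{T}, $f_N(\bt)\pto f(\bt)<\infty$ for every $\bt\in\mathbb R^{I+1}$.
\end{Proposition}

Appendices \ref{app_common}--\ref{app_obj} give the proofs. The closed case in (ii) is an addition to the original statement and allows coefficients equal to zero. Condition \eqref{T} enters Proposition \ref{prop_cons} only through the convergence of $f_N$ at the single point $\hto$, so any other hypothesis that ensures this convergence serves equally well.

\begin{Proposition}\label{prop_bound}
In the setting of Proposition \ref{prop_cons}, suppose that the model is correctly specified and that $\int_0^1|Q_i|^qw\le M^q$ for all $i$. Then $f(\htN)\le M\|\htN-\bt^*\|_1\pto0$.
\end{Proposition}

See Appendix \ref{app_bound} for the proof.

\section{Asymptotic Normality}\label{sec_normal}

In this section the levels $0<p_1<\dots<p_J<1$ are fixed. Let $\bm Y_N=(y_{\lceil Np_j\rceil})_{j\le J}=$ vector of sample quantiles; $\bm X=[Q_i(p_j)]_{J\times(I+1)}$; $\bm W=$ symmetric nonnegative definite matrix; $g_j=$ derivative of the distribution function of the data at $Q(p_j)$; $\bm C=[(\min(p_j,p_k)-p_jp_k)/(g_jg_k)]_{J\times J}$; $\htN=$ minimizer over $\bm\Theta$ of $(\bm Y_N-\bm X\bt)'\bm W(\bm Y_N-\bm X\bt)$.

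\begin{Proposition}\label{prop_normal}
Suppose that (i) the model is correctly specified; (ii) each $g_j$ exists and is positive; (iii) $\bm X'\bm W\bm X$ is invertible. Put $\bm A=(\bm X'\bm W\bm X)^{-1}\bm X'\bm W$. Then
\begin{itemize}
\item $\sqrt N(\htN-\bt^*)\dto\mathcal N(\bm0,\bm H)$, where $\bm H=\bm A\bm C\bm A'$.
\item $\bm B\bm C\bm B'\succeq\bm H_0:=(\bm X'\bm C^{-1}\bm X)^{-1}$ for every left inverse $\bm B$ of $\bm X$. In particular $\bm H\succeq\bm H_0$.
\item The choice $\bm W=\bm C^{-1}$ gives $\bm H=\bm H_0$.
\end{itemize}
\end{Proposition}

The proof, in Appendix \ref{app_normal}, follows \citet[Section 13]{Ferguson} and \citet{Aitken}. The location-scale case is due to \citet{Ogawa}.

\section{Discussion of the Conditions}\label{sec_disc}

We return to $p_n=n/(N+1)$. This section shows how little \eqref{W} and \eqref{T} ask. The proof of the main theorem does not depend on it.

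\subsection{Weight Condition}

If the weights satisfy the conclusion of Proposition \ref{prop_obj} for all bounded data and bases, then they satisfy \eqref{W}. Indeed, take data bounded by $1$ and $G=\lambda\mathbf 1_{(t,1)}$ with $0\le t<1$ and $\lambda>1$. Write $m_N(t)=N^{-1}\sum_{p_n>t}w_n$. Minkowski's inequality gives $|f_N-\lambda m_N(t)^{1/q}|\le m_N(0)^{1/q}$, and similarly for $f$. The case $t=0$ shows that $m_N(0)$ is bounded. Dividing by $\lambda$ and letting $N\to\infty$, then $\lambda\to\infty$, gives $m_N(t)\to\int_t^1w$.

\subsection{Tail Condition}

By linearity, $f$ is finite on a set with nonempty interior exactly when $\int_0^1Kw<\infty$. Under correct specification this is the moment condition in Proposition 3 of \citet{PLU}.

Call the tails \emph{moderate} if every $h\in\{Q,Q_1,\dots,Q_I\}$ satisfies
\[
|h(p/2)|=O(1+|h(p)|),\qquad |h(1-p/2)|=O(1+|h(1-p)|)\qquad(p\downarrow0).
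\]
These bounds hold for normal, exponential, Student, generalized Pareto and generalized beta quantiles, for I-splines, and for their nonnegative combinations.

\begin{Proposition}\label{prop_tail}
Suppose that $\int_0^1Kw<\infty$.
\begin{itemize}
\item[(a)] Let $w_n=w(p_n)$, with $w$ Riemann integrable on compact subintervals of $(0,1)$. Suppose that, for some $L$, $w(t)\le Lw(p)$ and $w(1-t)\le Lw(1-p)$ for all small $p$ and all $t\in[p,2p]$. Then \eqref{W} and \eqref{T} hold.
\item[(b)] Let $w_n=N\int_{(n-1)/N}^{n/N}w$, with no regularity assumed of $w$. If the tails are moderate, then \eqref{W} and \eqref{T} hold.
\item[(c)] Let the tails be moderate and let the weights be any that satisfy \eqref{W}. If $f_N(\bt)\pto f(\bt)$ for all $\bt$ in a nonempty open set, then \eqref{T} holds.
\end{itemize}
\end{Proposition}

Appendix \ref{app_tail} contains the proof. Part (a) covers equal weights, trimming, and $w(p)=p^\alpha(1-p)^\beta$ with $\alpha,\beta>-1$. By comparison with equal weights, \eqref{T} also holds for all uniformly bounded weights when $\int_0^1K<\infty$.

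\section{Case Study}\label{sec_case}

\subsection{Normal Plug-in Weights}

Besides equal weights, \citet{PLU} use $w_n=w(p_n)$ with $w(p)=\varphi(\Phi^{-1}(p))^2/(p(1-p))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. This $w$ is symmetric and $w(p)\sim2p\log(1/p)$ as $p\downarrow0$, so Proposition \ref{prop_tail}(a) applies. If $Q$ and the $Q_i$ are $O((p(1-p))^{-\xi})$, the main theorem therefore holds whenever $\xi q<2$. This includes Cauchy data fitted by least absolute deviations.

\subsection{Failure without a Tail Condition}

Write $y_1=Q(U_1)$, where $U_1$ is the least of $N$ independent uniform variables. The event $\{U_1\le p_1/3\}$ has probability tending to $1-e^{-1/3}>0$. In both examples below $I=1$, $Q_1=Q$, $\bt^*=(0,1)'$ and $\bm\Theta=\mathbb R\times[0,\infty)$.

\paragraph{Infinite moments}
Take $Q(p)=-1/p$ and $w_n=w=1$. On the event above, $f_N(\bt^*)\ge2(N+1)N^{-1/q}\ge2$, although $f(\bt^*)=0$.

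\paragraph{Finite weighted moments}
Take $q=2$, $Q(p)=-e^{1/p}$, $w(p)=e^{-3/p}$ and $w_n=w(p_n)$. Then \eqref{W} holds, $Kw$ is bounded, and $\bt^*$ is the only minimizer of $f$. On the event above $y_1\le-e^{3(N+1)}$, so
\[
f_N(\bt^*)^2\ge N^{-1}e^{-3(N+1)}\big(e^{3(N+1)}-e^{N+1}\big)^2\longrightarrow\infty .
\]
The estimator fails too. If $\htN$ is interior to $\bm\Theta$, it satisfies the normal equation
\[
\frac1N\sum_nw_nQ_1(p_n)\,y_n=\frac1N\sum_nw_nQ_1(p_n)\,G(p_n,\htN).
\]
All terms on the left are positive, and on our event the first contributes at least $e^{N+1}/N$. The right side is at most $\|\htN\|_1$, since $w|Q_1|\le1$ and $wQ_1^2\le1$. On this event, $\htN$ thus either lies on the boundary of $\bm\Theta$ or has norm at least $e^{N+1}/N$. It is not consistent.

\section{Conclusion}\label{sec_concl}

Once the order statistics are written through a sequence $a_n\to1$, the Wasserstein limit for mixture quantiles becomes a statement of elementary real analysis. Bounded convergence handles the objective and Fatou's lemma handles the estimator. The bound used in the proof also identifies the missing tail hypothesis, which is exact for moderate tails.

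\begin{thebibliography}{99}

\bibitem[Aitken(1936)]{Aitken}
Aitken, A. C. (1936). On least squares and linear combination of observations. \emph{Proceedings of the Royal Society of Edinburgh} 55, 42--48.

\bibitem[Alvarez and Orestes(2026)]{AO}
Alvarez, L. A. F. and V. M. Orestes (2026). Quantile mixture models: Theory and applications. arXiv:2612.35512.

\bibitem[Babu et al.(2011)]{Babu}
Babu, G. J., Z. Bai, K. P. Choi, and V. Mangalam (2011). Limit theorems for functions of marginal quantiles. \emph{Bernoulli} 17, 671--686.

\bibitem[Bassetti et al.(2006)]{Bassetti}
Bassetti, F., A. Bodini, and E. Regazzini (2006). On minimum Kantorovich distance estimators. \emph{Statistics \& Probability Letters} 76, 1298--1302.

\bibitem[Bernton et al.(2019)]{Bernton}
Bernton, E., P. E. Jacob, M. Gerber, and C. P. Robert (2019). On parameter estimation with the Wasserstein distance. \emph{Information and Inference} 8, 657--676.

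\bibitem[Ferguson(1996)]{Ferguson}
Ferguson, T. S. (1996). \emph{A Course in Large Sample Theory}. Chapman \& Hall.

\bibitem[Hjort and Pollard(1993)]{HP}
Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

\bibitem[Mason(1982)]{Mason}
Mason, D. M. (1982). Some characterizations of strong laws for linear functions of order statistics. \emph{Annals of Probability} 10, 1051--1057.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Volume 4, 2111--2245. Elsevier.

\bibitem[Norvai\v{s}a(1994)]{Norvaisa}
Norvai\v{s}a, R. (1994). Laws of large numbers for L-statistics. \emph{Journal of Applied Mathematics and Stochastic Analysis} 7, 125--143.

\bibitem[Ogawa(1951)]{Ogawa}
Ogawa, J. (1951). Contributions to the theory of systematic statistics, I. \emph{Osaka Mathematical Journal} 3, 175--213.

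\bibitem[Peng et al.(2023)]{PLU}
Peng, C., Y. Li, and S. Uryasev (2023). Mixture quantiles estimated by constrained linear regression. arXiv:2305.00081.

\bibitem[Shorack(1972)]{Shorack}
Shorack, G. R. (1972). Functions of order statistics. \emph{Annals of Mathematical Statistics} 43, 412--427.

\bibitem[van der Vaart(1998)]{Vaart}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[van Zwet(1980)]{Zwet}
van Zwet, W. R. (1980). A strong law for linear functions of order statistics. \emph{Annals of Probability} 8, 986--990.

\bibitem[Wellner(1977)]{Wellner}
Wellner, J. A. (1977). A Glivenko--Cantelli theorem and strong laws of large numbers for functions of order statistics. \emph{Annals of Statistics} 5, 473--480.

\end{thebibliography}

\appendix

\section{Pointwise Limit of the Residuals}\label{app_common}

Only \eqref{W} is assumed in this appendix.

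\paragraph{The sample}
Let $E_1,E_2,\dots$ be independent standard exponential variables, $S_n=E_1+\dots+E_n$ and $a_n=S_n/n$. The vector $(S_1,\dots,S_{N+1})$ has density $e^{-s_{N+1}}$ on $\{0<s_1<\dots<s_{N+1}\}$, and this density does not involve $s_1,\dots,s_N$. Hence
\[
U_n=\frac{S_n}{S_{N+1}}=p_n\frac{a_n}{a_{N+1}},\qquad n=1,\dots,N,
\]
have the joint law of uniform order statistics. All our assertions depend only on the law of the ordered sample for each $N$, so we may take $y_n=Q(U_n)$. By the strong law, $a_n\to1$ almost surely. For any such outcome,
\begin{equation}\label{linear}
\varepsilon p_n\le U_n\le p_n/\varepsilon\quad\text{for all } n\le N,\qquad\text{where }\varepsilon=\frac{\inf_ka_k}{\sup_ka_k}>0 .
\end{equation}

\paragraph{The weights}
Divide the $w_n$ by their average and $w$ by its integral. By \eqref{W} the first divisor converges to the second, so no hypothesis or conclusion changes. Let $\pi_N$ be the quantile function of the law with mass $w_n/N$ at $p_n$, and let $\pi$ be that of the density $w$. Weak convergence of laws implies convergence of their quantile functions at each continuity point of the limit \citep[Lemma 21.2]{Vaart}. Thus \eqref{W} gives $\pi_N\to\pi$ a.e.\ on $(0,1)$.

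Put $u_N(s)=U_n$ when $\pi_N(s)=p_n$, and define functions of $s\in(0,1)$ by
\[
r_N(\bt)=Q(u_N)-G(\pi_N,\bt),\qquad r(\bt)=Q(\pi)-G(\pi,\bt).
\]
Then $f_N(\bt)^q=\int_0^1|r_N(\bt)|^q\dd s$ and $f(\bt)^q=\int_0^1|r(\bt)|^q\dd s$.

\paragraph{The limit}
Fix an outcome with $a_n\to1$. For almost every $s$ we have $\pi_N(s)\to\pi(s)\in(0,1)$. The index $n=(N+1)\pi_N(s)$ then tends to infinity, so $u_N(s)=\pi_N(s)a_n/a_{N+1}\to\pi(s)$. The monotone functions $Q,Q_i$ have countably many discontinuities. For almost every $s$, $\pi(s)$ avoids them, because the law of $\pi$ has a density. Therefore
\begin{equation}\label{pointwise}
r_N(\bm t_N)\to r(\bm t)\quad\text{a.e.}\qquad\text{whenever }\bm t_N\to\bm t .
\end{equation}
By Fatou's lemma,
\begin{equation}\label{fatou}
f(\bm t)\le\liminf f_N(\bm t_N)\qquad\text{whenever }\bm t_N\to\bm t .
\end{equation}
Both statements also hold along any subsequence.

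\section{Proof of Proposition \ref{prop_cons}}\label{app_cons}

\begin{proof}
By (ii), the set $B=\{\bt\in\bm\Theta:\|\bt-\hto\|_1\le\eta\}$ is compact for all small $\eta>0$. Let $\Sigma$ be the part of $B$ at distance exactly $\eta$ from $\hto$. Let $A_N$ be the event that $f_N>f_N(\hto)$ throughout $\Sigma$. A segment from $\hto$ to a point of $\bm\Theta\setminus B$ crosses $\Sigma$. On $A_N$, convexity therefore gives $f_N>f_N(\hto)$ on $\bm\Theta\setminus B$, so minimizers exist and all lie in $B$. It remains to show that $P(A_N)\to1$.

By Proposition \ref{prop_obj}, proved independently below, every subsequence has a further subsequence along which $f_N(\hto)\to f(\hto)$ almost surely. Fix an outcome for which this holds and $a_n\to1$. If $A_N$ failed infinitely often along this subsequence, there would be points $\bm t_N\in\Sigma$ with $f_N(\bm t_N)\le f_N(\hto)$. By \eqref{fatou}, a limit point $\bm t\in\Sigma$ would satisfy $f(\bm t)\le f(\hto)$, contrary to (i). Hence $P(A_N)\to1$ along the further subsequence, and so along the whole sequence.

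Under correct specification $f(\bt^*)=0$, so $\hto=\bt^*$.
\end{proof}

\section{Proof of Proposition \ref{prop_obj}}\label{app_obj}

\begin{proof}
Fix an outcome with $a_n\to1$, and take $\varepsilon$ from \eqref{linear}. Since $U_{\lfloor(N+1)/2\rfloor}\to1/2$, for large $N$ both $u_N$ and $\pi_N$ lie in $[\varepsilon\pi_N,3/4]$ on the set $\{\pi_N\le1/2\}$. The absolute value of a monotone function on an interval is largest at an endpoint, and $K\ge1$. On this set, therefore,
\begin{equation}\label{dom}
|r_N(\bt)|^q\le c\,K(\varepsilon\pi_N),\qquad c=(1+\|\bt\|_1)^qK(3/4).
\end{equation}
Let $0<\delta<1/2$. On $\{\delta<\pi_N\le1/2\}$ the right side is bounded uniformly in $N$. The level sets of $\pi$ are null, so \eqref{pointwise} and bounded convergence give
\[
\int_{\{\delta<\pi_N\le1/2\}}|r_N(\bt)|^q\dd s\longrightarrow\int_\delta^{1/2}|Q(p)-G(p,\bt)|^qw(p)\dd p .
\]
The integral over $\{\pi_N\le\delta\}$ is at most $cN^{-1}\sum_{p_n\le\delta}w_nK(\varepsilon p_n)$. By \eqref{T}, its upper limit tends to zero with $\delta$. Thus the sum of the terms of $f_N(\bt)^q$ with $p_n\le1/2$ converges almost surely to $\int_0^{1/2}|Q-G|^qw$, and this limit is finite. The same holds with $p_n<1/2$.

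For the terms with $p_n>1/2$, replace $p$ by $1-p$ and $n$ by $N+1-n$. The functions remain monotone, \eqref{W} and \eqref{T} are preserved, and $(1-U_{N+1-n})_{n\le N}$ has the law of $(U_n)_{n\le N}$. The sum of these terms therefore converges in probability to $\int_{1/2}^1|Q-G|^qw<\infty$. Adding the two halves completes the proof.
\end{proof}

\paragraph{Other readings of the original statement}
Three variants follow from the same proofs.

First, if $f(\bt)=\infty$, then \eqref{fatou} gives $f_N(\bt)\pto f(\bt)$ under \eqref{W} alone.

Second, $|x|^q$ may be replaced by any convex error $\rho:\mathbb R\to[0,\infty)$, with the $q$-th roots omitted. Require \eqref{T} for each function $K_\lambda=1+\sum_h[\rho(\lambda h)+\rho(-\lambda h)]$, $\lambda>0$, where $h$ runs over $Q,Q_0,\dots,Q_I$. With $\lambda=1+\|\bt\|_1$, the bound \eqref{dom} becomes $\rho(r_N(\bt))\le K_\lambda(3/4)K_\lambda(\varepsilon\pi_N)$. Nothing else changes.

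Third, \citet{PLU} introduce $f$ as the limit of $f_N$ before identifying it with the distance. If $f$ is simply assumed to be a finite nonrandom limit in probability, and $\hto$ is interior, then Appendix \ref{app_cons} needs neither \eqref{W} nor \eqref{T}. Let $\bm e_i$ be the coordinate vectors. By Minkowski's inequality, $f_N$ is Lipschitz with constant $\max_i[f_N(\hto+\eta\bm e_i)+f_N(\hto)]/\eta$. These constants converge in probability, so $f$ is Lipschitz too. Choose the subsequence so that $f_N\to f$ almost surely at these points and on a countable dense subset of $B$. Then \eqref{fatou} holds on $B$ along it.

\section{Proof of Proposition \ref{prop_bound}}\label{app_bound}

\begin{proof}
The number $f(\htN)$ is the norm in $L_q(w\dd p)$ of $\sum_i(\theta_i^*-\widehat\theta_{Ni})Q_i$. Apply Minkowski's inequality and then Proposition \ref{prop_cons}.
\end{proof}

\section{Proof of Proposition \ref{prop_normal}}\label{app_normal}

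\begin{proof}
Represent the sample as in Appendix \ref{app_common}, and put $n_j=\lceil Np_j\rceil$. Then
\[
\sqrt N(U_{n_j}-p_j)=\frac{N}{S_{N+1}}\Big[\frac1{\sqrt N}\sum_{l=1}^{N+1}(\mathbf 1_{\{l\le n_j\}}-p_j)(E_l-1)+O(N^{-1/2})\Big].
\]
The first factor tends to $1$. Apply the central limit theorem to the $J+1$ independent blocks into which $n_1,\dots,n_J$ cut the sum. The vector of left sides converges to a centered normal law with covariances
\[
\int_0^1(\mathbf 1_{\{t\le p_j\}}-p_j)(\mathbf 1_{\{t\le p_k\}}-p_k)\dd t=\min(p_j,p_k)-p_jp_k .
\]
These form the Gram matrix of linearly independent functions, so $\bm C$ is positive definite. By (ii), $Q$ has derivative $1/g_j$ at $p_j$. Hence $\sqrt N(\bm Y_N-\bm X\bt^*)\dto\mathcal N(\bm0,\bm C)$.

The unique unconstrained minimizer is $\bm A\bm Y_N=\bt^*+\bm A(\bm Y_N-\bm X\bt^*)$. Since $\bt^*$ is interior, it equals $\htN$ with probability tending to one. This proves the first claim.

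By (iii), $\bm X$ has full column rank, so $\bm H_0$ exists. The choice $\bm W=\bm C^{-1}$ turns $\bm A$ into $\bm A_0=\bm H_0\bm X'\bm C^{-1}$. Every left inverse $\bm B$ of $\bm X$ satisfies $\bm B\bm C\bm A_0'=\bm H_0$. Taking $\bm B=\bm A_0$ gives the third claim. The second follows from $\bm B\bm C\bm B'-\bm H_0=(\bm B-\bm A_0)\bm C(\bm B-\bm A_0)'$.
\end{proof}

\section{Proof of Proposition \ref{prop_tail}}\label{app_tail}

\begin{proof}
By symmetry we treat only the lower tail. Here $c$ denotes constants independent of $n$, $N$ and small $\delta$. If the tails are moderate, then iteration and monotonicity give, for every $\kappa>0$ and every $h\in\{Q,Q_0,\dots,Q_I\}$,
\begin{equation}\label{moderate}
|h(t)|^q\le c_\kappa(1+|h(p)|^q)\qquad\text{if } 0<p<1 \text{ and }\kappa p\le t\le1/2 .
\end{equation}

(a) The intervals $(\varepsilon(p_n-p_1/2),\varepsilon p_n)$ are disjoint and have length at least $\varepsilon/(4N)$. Let $p$ lie in the $n$-th one, with $p_n\le\delta$. Then $p\le p_n\le2p/\varepsilon$, so $w_n\le cw(p)$. Monotonicity gives $K(\varepsilon p_n)\le K(p)+K(1/2)\le cK(p)$. Integrating over the intervals,
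\[
\frac1N\sum_{p_n\le\delta}w_nK(\varepsilon p_n)\le c\int_0^\delta Kw ,
\]
which proves \eqref{T}. Since $K\ge1$, the weight near the endpoints is also negligible. Convergence of Riemann sums on subintervals of $[\delta,1-\delta]$ then gives \eqref{W}.

(b) Condition \eqref{W} is immediate. For $p\in((n-1)/N,n/N)$ we have $p\le2p_n$. If $p_n\le\delta$, then \eqref{moderate} gives $K(\varepsilon p_n)\le cK(p)$. The sum above is therefore at most $c\int_0^{2\delta}Kw$.

(c) Use the notation of Appendix \ref{app_common}, and suppose that \eqref{T} fails in the lower tail. Then there are $\varepsilon'\in(0,1]$, a subsequence, and $\delta_N\to0$ along it, such that $\int_{D_N}K(\varepsilon'\pi_N)\dd s$ stays away from zero, where $D_N=\{\pi_N\le\delta_N\}$. Choose points $\bt,\bt+\eta\bm e_0,\dots,\bt+\eta\bm e_I$ in the open set, with $\eta>0$. Refine the subsequence so that $f_N\to f$ almost surely at these points, and fix such an outcome with $a_n\to1$.

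We have $\mathbf 1_{D_N}\to0$ a.e. At each chosen point, \eqref{pointwise} and Fatou's lemma give $\liminf\int_{(0,1)\setminus D_N}|r_N|^q\ge f^q$. Since $f_N^q\to f^q<\infty$, it follows that $\int_{D_N}|r_N|^q\to0$. The functions $Q_i(\pi_N)$ and $Q(u_N)$ are fixed linear combinations of these $I+2$ residuals, so
\[
\int_{D_N}\Big(|Q(u_N)|^q+\sum_{i=0}^I|Q_i(\pi_N)|^q\Big)\dd s\longrightarrow0 .
\]
By \eqref{linear}, $\pi_N\ge\varepsilon u_N$. Hence \eqref{moderate} bounds $K(\varepsilon'\pi_N)$ on $D_N$ by a constant times this integrand, which is a contradiction.
\end{proof}

\end{document}
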